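# Beyond the Task Trace: Transfer Bounds for Convex Losses in Sobolev and Brownian RKHSs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how task coupling affects empirical risk minimization (ERM) in vector-valued reproducing kernel Hilbert spaces (RKHSs). The operator-based analysis of Mohammadigohari, Borsani and Di Fatta gives a transfer rate of $\sqrt{\operatorname{Tr}(\mathbf M)/n}$, where $\mathbf M$ is the task matrix. For convex Lipschitz losses and bounded input domains, we replace this rate by upper and lower bounds on the worst-case excess risk of ERM. Let $\mu_1\ge\mu_2\ge\cdots$ be the square roots of the eigenvalues of $\mathbf M$. In the one-dimensional Brownian RKHS, the rate is $\mu_1/\sqrt n+n^{-1}\sum_{q\le n}\mu_q$ up to universal constants. In the Sobolev space of order $s$ on $[0,1]^d$, the second term becomes the power mean of $\mu_1,\dots,\mu_n$ with exponent $d/s$ if $d/2<s\le d$, and $n^{-1}(\sum_{q\le n}q\mu_q^2)^{1/2}$ if $s>d$. The Sobolev bounds match for every $\mathbf M$ and $n$, up to constants depending on $d$ and $s$, except for a logarithmic gap when $s=d\ge2$. The lower bounds are attained by operators that solve the shared operator-learning problem.

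## 1 Introduction

Operator-based generalization bounds describe a network through its action on a function space (Hashimoto et al., 2024). Mohammadigohari, Borsani and Di Fatta (2026), hereafter MBD, carry this approach over to $m$ outputs coupled by a matrix $\mathbf M$. Their Sobolev bounds, their Brownian bound and their transfer bound all contain the factor $\sqrt{\operatorname{Tr}(\mathbf M)/n}$. For $\mathbf M=\mathbf I_m$, the transfer bound asks for $m/\varepsilon^2$ target examples to reach excess risk $\varepsilon$, whichever function space is used.

This factor is correct for the vector-valued Rademacher complexity of the RKHS ball. For general kernels it is also correct for ERM, up to logarithms (Schliserman & Koren, 2024). We ask whether it is correct for the two families of spaces that MBD consider.

**An excess-risk perspective.** MBD assume a convex loss when they learn the shared operator, but their transfer bound does not use convexity. A convex loss is an affine function plus a nonnegative remainder, and we bound these parts separately. The affine part costs only the largest eigenvalue of $\mathbf M$. The other eigenvalues enter through the remainder, at a rate set by the smoothness of the space.

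**Overview of results.** For $\mathbf M=\mathbf I_m$, $m\le n$, and convex 1-Lipschitz losses, the worst-case rates over the unit ball are as follows.

| Space | Excess risk of ERM | Sample size for accuracy $\varepsilon$ |
|---|---|---|
| Upper bound of MBD, all spaces | $\sqrt{m/n}$ | $m\varepsilon^{-2}$ |
| Sobolev on $[0,1]^d$, $d/2<s<d$ | $n^{-1/2}+(m/n)^{s/d}$ | $\varepsilon^{-2}+m\varepsilon^{-d/s}$ |
| Sobolev on $[0,1]^d$, $s>d$ | $n^{-1/2}+m/n$ | $\varepsilon^{-2}+m\varepsilon^{-1}$ |
| Brownian on $[-1,1]$ | $n^{-1/2}+m/n$ | $\varepsilon^{-2}+m\varepsilon^{-1}$ |

Thus ERM over the infinite-dimensional Brownian ball has the same rate as ERM over constant functions. With $m=\sqrt n$ outputs, its rate is $n^{-1/2}$, while the trace bound gives $n^{-1/4}$.

**Our contributions.** All results concern convex Lipschitz losses.

- **Sobolev rates.** Theorem 1 gives the rate on a cube for every task matrix, with a logarithmic gap only at $s=d\ge2$.
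- **Brownian rate.** Theorem 2 gives matching bounds with universal constants. Its upper bound also covers convex hulls of monotone, domain-preserving networks of any depth.
- **Shared operator transfer.** Corollary 1 improves the transfer bound of MBD and shows that the new dependence on $\mathbf M$ and $n$ is optimal. Corollary 2 allows the hidden layers to be trained on the target sample.

## 2 Related Works

**Operator-based bounds.** Hashimoto et al. (2024) and MBD bound Rademacher complexities by products of Koopman operator norms. Later work considers trace-norm measures of composed predictors (Mohammadigohari, 2026) and the capacity of Brownian heads (Mohammadigohari & Mücke, 2026). Vector-valued Rademacher bounds yield risk bounds through the contraction inequality of Maurer (2016).

**ERM with convex losses.** Shalev-Shwartz et al. (2009) showed that ERM can fail in convex problems where regularization succeeds. On the Euclidean ball of $\mathbb R^m$, Feldman (2016) proved that ERM needs $\Omega(m/\varepsilon+\varepsilon^{-2})$ examples. Carmon, Livni and Yehudayoff (2024) proved that $O(m\log(1/\varepsilon)/\varepsilon+\varepsilon^{-2})$ suffice. Burla and Livni (2026) give instances on which all ERMs fail. We use the Bregman decomposition of Carmon et al. and Feldman's loss built from a random subset of a code. Their results are finite-dimensional. For linear prediction with $m$ outputs and unrestricted feature dimension, Schliserman and Koren (2024) obtain sample complexity $\widetilde\Theta(m/\varepsilon^2)$. Our rates fill in the range between these two settings.

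**Proof techniques.** We use offset symmetrization (Liang et al., 2015), function-dependent chaining in the style of Talagrand (2014), and concatenated codes (Forney, 1966). Stability under a random linear perturbation comes from Kalai and Vempala (2005), Chaudhuri et al. (2011) and Abernethy et al. (2019). Our Brownian potential averages the conjugate of a work function, an idea from convex body chasing (Sellke, 2020).

## 3 Preliminaries

Section 3.1 fixes the spaces, Section 3.2 defines the quantity to be bounded, and Section 3.3 introduces the means that replace the trace.

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\|f\|_\infty=\sup_{x\in\mathcal X}|f(x)|$. Let $\mathbf M\succ0$ be an $m\times m$ matrix. After rotating the outputs, we may take
$$\mathbf M=\operatorname{diag}(\mu_1^2,\dots,\mu_m^2),\qquad \mu_1\ge\dots\ge\mu_m>0.$$
Set $\mu_q=0$ for $q>m$. The RKHS $\mathcal H_K$ of $K=k\mathbf M$ has unit ball
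$$\mathcal B=\Big\{f:\ \sum_{q\le m}\mu_q^{-2}\|f_q\|_{\mathcal H_k}^2\le1\Big\}.$$

In the *Sobolev regime*, $\mathcal H_k=H^s(\mathbb R^d)$ with $s>d/2$, and the inputs lie in $\mathcal X=[0,1]^d$. In the *Brownian regime*, $\mathcal X=[-1,1]$ and $k(x,x')=(|x|+|x'|-|x-x'|)/2$. The elements of $\mathcal H_k$ then vanish at zero and have norm $\|h'\|_{L^2}$.

Put $\kappa=\max_{x\in\mathcal X}k(x,x)$, so that $\|f\|_\infty\le\sqrt\kappa\,\mu_1$ on $\mathcal B$. Constants denoted by $C$ or hidden in $\lesssim$ and $\asymp$ depend only on $(d,s)$. In the Brownian regime they are universal.

### 3.2 Worst-case excess risk

**Assumption 1.** *The loss $\ell$ is measurable, $\ell(y,\cdot)$ is convex and 1-Lipschitz on $(\mathbb R^m,|\cdot|)$ for every $y$, and $\ell(Y,0)$ is integrable.*

Let $R(f)=\mathbb E\,\ell(Y,f(X))$, and let $\widehat R(f)$ be the average loss on $n$ independent examples.

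**Definition 1.** *For a class $\mathcal F$, set*
$$\mathcal E_n(\mathcal F)=\sup\ \mathbb E\Big[R(\widehat f)-\inf_{\mathcal F}R\Big].$$
*The supremum is over all distributions and losses satisfying Assumption 1, and all measurable choices of $\widehat f\in\arg\min_{\mathcal F}\widehat R$.*

The transfer bound of MBD holds for an arbitrary empirical risk minimizer, so $\mathcal E_n$ measures how far it can be improved.

### 3.3 Task means

For $1\le p\le2$, define
$$\mathsf A_p=\Big(\frac1n\sum_{q\le n}\mu_q^p\Big)^{1/p},\qquad \mathsf A_*=\frac1n\Big(\sum_{q\le n}q\mu_q^2\Big)^{1/2}.$$
They satisfy $\mathsf A_*\le\mathsf A_1\le\mathsf A_p\le\mathsf A_2\le\sqrt{\operatorname{Tr}(\mathbf M)/n}$. For fixed $\mathbf M$ and $p<2$, we have $\mathsf A_p=o(n^{-1/2})$.

## 4 Excess Risk in Vector-Valued Sobolev RKHSs

In the Sobolev regime, set
$$\Theta_n=\begin{cases}\mathsf A_{d/s},&d/2<s\le d,\\ \mathsf A_*,&s>d.\end{cases}$$

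**Theorem 1.** *For all $m,n\ge1$ and $\mathbf M\succ0$,*
$$\mathcal E_n(\mathcal B)\gtrsim\frac{\mu_1}{\sqrt n}+\Theta_n.$$
*If $s\ne d$ or $s=d=1$, then every nonempty convex $\mathcal F\subseteq\mathcal B$ satisfies*
$$\mathcal E_n(\mathcal F)\lesssim\frac{\mu_1}{\sqrt n}+\Theta_n.$$
*If $s=d\ge2$, this upper bound holds with $\Theta_n\log(2n)$ in place of $\Theta_n$.*

The trace corresponds to the excluded endpoint $s=d/2$.

**Remark 1** (Where the trace is needed). If all inputs equal a point $x_0$ with $k(x_0,x_0)=\kappa$, the vector-valued Rademacher complexity of $\mathcal B$ is
$$\frac{\sqrt\kappa}{n}\,\mathbb E\Big|\mathbf M^{1/2}\sum_i\boldsymbol\sigma_i\Big|\asymp\sqrt{\frac{\kappa\operatorname{Tr}(\mathbf M)}n}$$
by the Khintchine–Kahane inequality. A better estimate of that complexity therefore cannot give Theorem 1. The bounded domain is also necessary: for $\mathcal X=\mathbb R^d$, $\mathbf M=\mathbf I_m$ and $m\le n$, we have $\mathcal E_n(\mathcal B)\gtrsim\sqrt{m/n}$ (Appendix B.2).

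**Remark 2** (Ellipsoids). For $s>d$, the lower bound uses a single input point. Hence $\mu_1/\sqrt n+\mathsf A_*$ is the worst-case rate of ERM, up to universal constants, in stochastic convex optimization over $\{v:|\mathbf M^{-1/2}v|\le1\}$. For the Euclidean ball, this removes the logarithm from the bound of Carmon et al. (2024).

## 5 Excess Risk in Vector-Valued Brownian RKHSs

The Brownian space has the critical smoothness $s=d=1$, where our chaining argument loses a logarithm. A different argument avoids this loss and applies to the larger class
$$\mathcal V=\Big\{f\in C([-1,1],\mathbb R^m):\ \|\mathbf M^{-1/2}f\|_\infty+\operatorname{TV}(\mathbf M^{-1/2}f)\le3\Big\}.$$
Here $\operatorname{TV}$ is total variation in the Euclidean norm. Cauchy–Schwarz gives $\mathcal B\subseteq\mathcal V$. In this regime we set $\Theta_n=\mathsf A_1$.

**Theorem 2.** *For all $m,n\ge1$, $\mathbf M\succ0$ and nonempty convex $\mathcal F\subseteq\mathcal V$,*
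$$\mathcal E_n(\mathcal F)\ \lesssim\ \frac{\mu_1}{\sqrt n}+\frac1n\sum_{q\le n}\mu_q\ \lesssim\ \mathcal E_n(\mathcal B),$$
*with universal constants. In particular, for $m\le n$,*
$$\mathcal E_n(\mathcal B)\asymp\sqrt{\frac{\|\mathbf M\|}{n}}+\frac{\operatorname{Tr}(\mathbf M^{1/2})}{n}.$$

The proof visits the inputs from left to right and adds random linear noise only to the current prediction. Convexity makes the resulting potential nearly a supermartingale. A total variation penalty pays for moving the noise to the next input.

**Remark 3.** The class $\mathcal V$ contains $g\circ\phi$ for every $g\in\mathcal B$ and every continuous monotone $\phi:[-1,1]\to[-1,1]$. Theorem 2 therefore applies to the convex hull of the Brownian networks of MBD with domain-preserving layers. No factor involving depth, weights or activation derivatives appears.

## 6 Shared Operator Learning and Transfer

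In this section, the regime is either Brownian, or Sobolev with the case $s=d\ge2$ excluded.

### 6.1 Transfer bound

Given source representations $g_t$ in a Hilbert space $\mathcal H_{\rm out}$, MBD learn $\widehat T:\mathcal H_{\rm out}\to\mathcal H_K$ by minimizing
$$\sum_{t,i}\ell_{\rm src}\big(y_{ti},(Tg_t)(x_{ti})\big)+\lambda\|T\|_{\rm HS}^2.\tag{1}$$
An independent target sample is then fitted over $\mathcal F_{\widehat T}(B)=\{\widehat Tg:\|g\|\le B\}$. Let $R^\star$ be the Bayes risk, assumed finite, and put $A_{\widehat T}(B)=\inf_{\mathcal F_{\widehat T}(B)}R-R^\star$. The estimation term in Proposition 1 of MBD has order $L_\ell B\|\widehat T\|\sqrt{\kappa\operatorname{Tr}(\mathbf M)/n}$.

**Corollary 1.** *Let the target loss satisfy Assumption 1 with Lipschitz constant $L_\ell$. Given $\widehat T$, with probability at least $1-\delta$, every empirical risk minimizer over $\mathcal F_{\widehat T}(B)$ satisfies*
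$$R(\widehat f)-R^\star\le A_{\widehat T}(B)+CL_\ell B\|\widehat T\|\left(\mu_1\sqrt{\frac{\log(2/\delta)}n}+\Theta_n\right).$$
*Conversely, for every $\mathbf M$, $n$ and $\lambda>0$, there are source tasks for which the solution of (1) with squared source loss satisfies $\|\widehat T\|=1$ and*
$$\mathcal E_n\big(\mathcal F_{\widehat T}(1)\big)\gtrsim\mu_1/\sqrt n+\Theta_n.$$

### 6.2 Trained hidden layers

Let $\Phi$ be a family of measurable hidden maps with values in $\mathcal X$. Suppose that it has a subset $\Phi_0$ of size $N$ such that every $\phi\in\Phi$ admits $\phi_0\in\Phi_0$ with
$$\sup_x\|k(\cdot,\phi(x))-k(\cdot,\phi_0(x))\|_{\mathcal H_k}\le n^{-1/2}.$$

**Corollary 2.** *Under Assumption 1, with probability at least $1-\delta$, every empirical risk minimizer over $\mathcal F=\{g\circ\phi:g\in\mathcal B,\ \phi\in\Phi\}$ satisfies*
$$R(\widehat f)-\inf_{\mathcal F}R\lesssim\mu_1\sqrt{\frac{\log(2N/\delta)}n}+\Theta_n.$$

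This class need not be convex. The cost of choosing the hidden map involves only the largest task eigenvalue.

## 7 Limitations

The upper bounds need convex Lipschitz losses and a bounded domain. The Sobolev constants depend on $(d,s)$, and the logarithmic gap at $s=d\ge2$ remains open. The lower bounds concern the worst loss and the worst empirical minimizer. They are not minimax bounds: suitably regularized ERM achieves $O(\mu_1/\sqrt n)$ over $\mathcal B$ (Shalev-Shwartz et al., 2009). We do not estimate the approximation term $A_{\widehat T}(B)$.

## 8 Conclusion

For convex Lipschitz losses on bounded domains, the task trace in the transfer bound can be replaced by the largest eigenvalue and a term that decays faster in $n$. This term distinguishes function spaces to which the trace bound assigns the same rate. Apart from the Sobolev case $s=d\ge2$, the resulting worst-case bounds can be improved only by constants.

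## A Additional Notations

All classes below are separable in the supremum norm, so the suprema we use are measurable. Let $\rho$ be a bound on $\|f\|_\infty$ over the class. We take $\rho=\sqrt\kappa\,\mu_1$ for $\mathcal B$ and $\rho=3\mu_1$ for $\mathcal V$.

Call $D:\mathbb R^m\to[0,\infty)$ *admissible* if it is convex and 1-Lipschitz, with $D(0)\le\rho$. Then $D(v)\le2\rho$ for $|v|\le\rho$. Let $\sigma_i$ be independent uniform signs, and let $\eta_i$ be independent and uniform on $\{1,-3\}$. Define
$$\Lambda_n(\mathcal F)=\sup_{x_i,\ |u_i|\le1}\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\sigma_i\langle u_i,f(x_i)\rangle,$$
$$\Gamma_n(\mathcal F)=\sup_{x_i,\ D_i\text{ admissible}}\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\eta_iD_i(f(x_i)).$$
For fixed $\rho$, both increase with $\mathcal F$.

Put $J=\lfloor\log_2n\rfloor$. Since $(\mu_q)$ is nonincreasing,
$$n\mathsf A_*\asymp\Big(\sum_{i=0}^J4^i\mu_{2^i}^2\Big)^{1/2}.\tag{2}$$

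For each integer $l\ge1$, fix a code $\mathcal C_l\subseteq\{\pm1\}^l$ with $2^{\lceil l/16\rceil}$ words and pairwise Hamming distance at least $l/4$. Two opposite words suffice for $l\le16$. For larger $l$, greedy selection and Hoeffding's inequality give at least $e^{l/8}$ words. The *code vectors* $\mathcal C_l/\sqrt l$ have unit norm and mutual distance at least one.

## B Proofs

The auxiliary results are proved in Appendix C.

### B.1 Proof of Theorem 1: upper bounds

The reproducing property gives
$$\Lambda_n(\mathcal B)\le\sup_{x_i,u_i}\frac1n\,\mathbb E\Big\|\sum_i\sigma_iK(\cdot,x_i)u_i\Big\|_{\mathcal H_K}\le\frac{\sqrt\kappa\,\mu_1}{\sqrt n}.$$
By Lemma C1, it remains to bound $\Gamma_n(\mathcal B)$. For $0\le j\le J$, we construct a set $\mathcal A_j$ using Lemma C3 with $\sum_{q\in Q}t_q\lesssim2^j$. Write $\delta_j=\operatorname{dist}_\infty(f,\mathcal A_j)$ and $\alpha=s/d$. Lemma C2 gives
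$$\Gamma_n(\mathcal B)\lesssim\frac{\mu_1}{\sqrt n}+\sup_{f\in\mathcal B}\frac1n\sum_{j=0}^J2^j\delta_j.\tag{3}$$

*The case $\alpha\le1$.* Put $p=1/\alpha$ and choose
$$h_j=\mathsf A_p\,(n/2^j)^\alpha,\qquad Q=\{q\le n:\mu_q\ge h_j\},\qquad t_q=(\mu_q/h_j)^p.$$
Then $\sum_Qt_q\le2^j$, and $\mu_qt_q^{-\alpha}=h_j$ on $Q$. Outside $Q$ we have $\mu_q\le h_j$; for $q>n$, this follows from $\mu_q\le\mathsf A_p$. Hence $\delta_j\lesssim h_j+\mu_1/n$. Moreover,
$$\frac1n\sum_{j=0}^J2^jh_j=\mathsf A_p\sum_{j=0}^J(2^j/n)^{1-\alpha}.$$
This is $O(\mathsf A_p)$ for $\alpha<1$, and $O(\mathsf A_1\log(2n))$ for $\alpha=1$.

*The case $\alpha>1$.* Fix $\nu\in(1/\alpha,1)$. Choose $Q=\{q\le\min(2^j,m)\}$ and $t_q=(2^j/q)^\nu$, so that $\sum_Qt_q\le2^j/(1-\nu)$.

Let $\theta_q=\|f_q\|_{\mathcal H_k}/\mu_q$. For $i<J$, let $T_i^2$ be the sum of $\theta_q^2$ over $2^i\le q<2^{i+1}$. Let $T_J^2$ be the sum over $q\ge2^J$. Then $\sum_iT_i^2\le1$, and Lemma C3 yields
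$$\delta_j\lesssim\sum_{i<j}\mu_{2^i}T_i\,2^{-(j-i)\alpha\nu}+\sum_{i=j}^J\mu_{2^i}T_i+\frac{\mu_1}n.$$
Consequently,
$$\sum_{j=0}^J2^j\delta_j\overset{(a)}{\lesssim}\mu_1+\sum_{i=0}^J2^i\mu_{2^i}T_i\overset{(b)}{\lesssim}n\mathsf A_*,$$
where (a) sums geometric series using $\alpha\nu>1$, and (b) uses Cauchy–Schwarz and (2). Substitution in (3) proves the claim.

*The case $s=d=1$.* The Sobolev ball restricted to $[-1,1]$ lies in a constant multiple of $\mathcal V$. The bounds on $\Lambda_n$ and $\Gamma_n$ in Appendix B.3 therefore apply. ∎

### B.2 Proof of Theorem 1: lower bounds

*The term $\mu_1/\sqrt n$.* Take $X=x_0$ with $k(x_0,x_0)=\kappa$. Let $Y\in\{\pm1\}$ have mean $-\epsilon$, where $\epsilon=1/(4\sqrt n)$, and set $\ell(y,v)=(\rho+yv_1)_+$. On $\mathcal B$, the value $f_1(x_0)$ ranges over $[-\rho,\rho]$, and $R(f)=\rho-\epsilon f_1(x_0)$.

If $\sum_iY_i\ge0$, a function with $f_1(x_0)=-\rho$ is an empirical minimizer and has excess risk $2\epsilon\rho$. Comparison with uniform signs through Pinsker's inequality shows that this event has probability at least $1/2-\sqrt{n\epsilon^2/2}\ge1/4$. Thus $\mathcal E_n(\mathcal B)\gtrsim\mu_1/\sqrt n$.

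*The term $\mathsf A_*$.* Let $\psi=k(\cdot,x_0)/\sqrt\kappa$. For $i\ge0$ with $2^i\le\min(n,m)$, let $Q_i=\{q:2^{i-1}<q\le2^i\}$. Take $T_i$ proportional to $2^i\mu_{2^i}$ with $\sum_iT_i^2=1$. Every function
$$f=\psi\sum_iT_i\mu_{2^i}v_i,\qquad v_i\text{ a code vector in }\mathbb R^{Q_i},$$
belongs to $\mathcal B$. Apply Lemma C5 with one site for each $i$, located at $x_0$ and projecting onto $Q_i$. Its parameters are $b_i=\lceil|Q_i|/16\rceil$, $a_i=\sqrt\kappa\,T_i\mu_{2^i}$ and $\gamma=1/2$. Since $\sum_ib_i\le n$ and $b_i\ge2^i/32$, (2) gives $\mathcal E_n(\mathcal B)\gtrsim\mathsf A_*$.

*The term $\mathsf A_{d/s}$ for $s\le d$.* Put $p=d/s\in[1,2)$ and $A=\mathsf A_p$. By the first part, we may assume $A\ge C_*\mu_1/\sqrt n$, where $C_*=C_*(d,s)$ is chosen below. Tasks with larger eigenvalues will vary on finer spatial scales, and an outer code will tie the scales together.

*Step 1: assigning scales.* For $j\ge0$, define
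$$Q_j=\{q\le n:\ 2^{js}\le2\mu_q/A<2^{(j+1)s}\},\qquad m_j=|Q_j|.$$
We use only levels with $m_j>0$. There is at least one, since $\mu_1\ge A$. Let $j_*$ be the largest, and put
$$W=\sum_jm_j2^{jd},\qquad w_j=m_j2^{jd}/W.$$
We have $\sum_{q\le n}(2\mu_q/A)^p=2^pn$. Indices outside all the $Q_j$ contribute at most $n$, and each index in $Q_j$ contributes between $2^{jd}$ and $2^{(j+1)d}$. Therefore
$$2^{-d}n\le W\le4n.$$
Set $\beta=W2^{-j_*d}/16$. From $2^{j_*s}\le2\mu_1/A\le2\sqrt n/C_*$, we obtain
$$\beta\ge2^{-d-6}C_*^2\,2^{j_*(2s-d)}\ge4(j_*+1)\tag{4}$$
for a sufficiently large $C_*$, because $2s>d$.

*Step 2: the functions.* Fix $\psi\in C_c^\infty((0,1)^d)$ equal to one on $[\tau,1-\tau]^d$, where $\tau=1/(16d)$. Let $\mathcal D_j$ be the dyadic subcubes of $[0,1]^d$ of side $2^{-j}$, and let $\psi_I$ be $\psi$ rescaled to $I$. Then
$$\Big\|\sum_{I\in\mathcal D_j}z_I\psi_I\Big\|_{\mathcal H_k}^2\le C2^{j(2s-d)}\sum_Iz_I^2.\tag{5}$$
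For integer orders, this follows from disjointness of the supports. Other orders follow from $\|u\|_{H^s}\le\|u\|_{H^0}^{1-s/l}\|u\|_{H^l}^{s/l}$, with $l=\lceil s\rceil$.

For code vectors $v_I\in\mathbb R^{Q_j}$, $I\in\mathcal D_j$, put
$$f=c_0A\sum_j\sqrt{w_j}\sum_{I\in\mathcal D_j}\psi_Iv_I.$$
The sets $Q_j$ are disjoint, and $\mu_q\ge2^{js}A/2$ on $Q_j$. Hence (5) gives $\|f\|_{\mathcal H_K}^2\le4Cc_0^2\sum_jw_j\le1$ for a small constant $c_0$.

*Step 3: the sites.* Consider the centres of the cubes in $\mathcal D_{j_*}$. For a centre $x$, let $G(x)$ be the set of levels $j$ at which the cube $I\in\mathcal D_j$ containing $x$ has $\psi_I(x)=1$.

In any equally spaced midpoint grid of $[0,1]$, at most a fraction $4\tau$ of the points lie outside $[\tau,1-\tau]$. Each level is therefore missing from $G(x)$ for at most a quarter of the centres. By Markov's inequality, at least half the centres satisfy $\sum_{j\in G(x)}w_j\ge1/2$. These are the sites.

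Let $P_x$ project onto the coordinates in $\bigcup_{j\in G(x)}Q_j$. For every choice of code vectors,
$$a_x^2:=|P_xf(x)|^2=c_0^2A^2\sum_{j\in G(x)}w_j\in\big[c_0^2A^2/2,\ c_0^2A^2\big].$$

*Step 4: the labels.* Identify the code vectors available to $I\in\mathcal D_j$ with the strings of $\lceil m_j/16\rceil$ bits. The cube $I$ contains $2^{(j_*-j)d}$ centres. Reserve for each of them a separate block of
$$l_j=\lfloor m_j2^{(j-j_*)d}/16\rfloor=\lfloor w_j\beta\rfloor$$
positions in this string. At the levels in $G(x)$, a site $x$ owns $l_x=\sum_{j\in G(x)}l_j$ positions. By (4), $\beta/4\le l_x\le\beta$.

The label of $x$ is a word of $\mathcal C_{l_x}$, written into these positions. All unused bits are fixed. Different sites own different positions, so every combination of labels defines a function in $\mathcal B$. Site $x$ has $2^{b_x}$ labels, where $b_x=\lceil l_x/16\rceil$, and
$$W/2048\le\sum_xb_x\le W/16\le n.$$

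Suppose that $f$ and $f'$ have different labels at $x$. These labels differ in at least $l_x/4\ge\beta/16$ positions. Since $l_j\le w_j\beta$, the levels containing those positions have total weight at least $1/16$. At each such level, the code vectors of the cube containing $x$ are distinct and hence at distance at least one. Thus
$$|P_x(f-f')(x)|^2\ge c_0^2A^2/16\ge a_x^2/16.$$
Lemma C5 with $\gamma=1/32$ gives $\mathcal E_n(\mathcal B)\gtrsim AW/n\gtrsim A$. ∎

For the last assertion of Remark 1, take $r=\lfloor n/m\rfloor$ distinct integer translates of the bump $\psi$. Multiply each by $c_0r^{-1/2}$ and by its own code vector in $\mathbb R^m$. The sum lies in $\mathcal B$ by the argument for (5). Lemma C5 at the bump centres gives a lower bound of order $(rm/n)r^{-1/2}\asymp\sqrt{m/n}$.

### B.3 Proof of Theorem 2

*Lower bound.* The bumps above vanish at zero and satisfy (5) in the Brownian norm with $d=s=1$. The proof in Appendix B.2 applies unchanged.

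*Linear part.* By Lemma C1, it suffices to bound $\Lambda_n(\mathcal V)$ and $\Gamma_n(\mathcal V)$. Order the inputs as $x_1\le\dots\le x_n$. For $f\in\mathcal V$, put $v_i=f(x_i)$ and $v_0=0$. Then
$$\sum_{i=1}^n|\mathbf M^{-1/2}(v_i-v_{i-1})|\le3.\tag{6}$$
Summation by parts gives
$$\sum_i\sigma_i\langle u_i,v_i\rangle\le3\mu_1\max_t\Big|\sum_{i\ge t}\sigma_iu_i\Big|.$$
Doob's inequality yields $\Lambda_n(\mathcal V)\le6\mu_1/\sqrt n$.

*Choice of noise.* Deleting the coordinates $q>n$ preserves (6) and moves each $v_i$ by at most $3\mu_{n+1}\le3\mathsf A_1$. At a cost of $9\mathsf A_1$ in $\Gamma_n$, we may therefore assume $m\le n$. Set
$$r=32n\mathsf A_1+64\mu_1\log(2n),$$
$$E=\{\xi:|\mathbf M^{1/2}\xi|\le r\},\qquad E'=\{\xi:|\mathbf M^{1/2}\xi|\le r/2\}.$$
Let $\xi$ be a centred Gaussian vector with independent coordinates of variances $4r/\mu_q$, conditioned to lie in $E$.

On $E$, its log-density has gradient $-\mathbf M^{1/2}\xi/(4r)$, of norm at most $1/4$. The 4-neighbourhood of $E'$ lies in $E$, since $r\ge8\mu_1$. Before conditioning, $|\mathbf M^{1/2}\xi|^2=4r\sum_q\mu_qZ_q^2$ with independent standard normal $Z_q$. Hence
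$$\mathbb P(\xi\notin E')\overset{(a)}{\le}\mathbb P\Big(\sum_q\mu_qZ_q^2>\frac r{16}\Big)\overset{(b)}{\le}\exp\Big(\frac{n\mathsf A_1}{2\mu_1}-\frac r{64\mu_1}\Big)=\frac1{2n},$$
where (a) holds because conditioning on $E\supseteq E'$ increases the probability of $E'$, and (b) is Chernoff's bound at $1/(4\mu_1)$, using $\mathbb Ee^{tZ_q^2}\le e^{2t}$ for $0\le t\le1/4$. Thus $\xi$ satisfies the hypotheses of Lemma C4.

*The potential.* There are finitely many values of $(\eta_i)$, so it suffices to treat an arbitrary finite family of sequences $\mathbf v=(v_1,\dots,v_n)$ arising from $\mathcal V$. Define
$$G_i(\mathbf v)=\sum_{t\le i}\Big(\eta_tD_t(v_t)-r|\mathbf M^{-1/2}(v_t-v_{t-1})|\Big),$$
$$\Psi_i=\mathbb E_\xi\max_{\mathbf v}\big[G_i(\mathbf v)+\langle\xi,v_i\rangle\big].$$
Then $\Psi_0=0$. Fix $\eta_1,\dots,\eta_{i-1}$, and apply Lemma C4 with $D=D_i$ and
$$U(v)=\max_{\mathbf v:\,v_i=v}\big[G_{i-1}(\mathbf v)-r|\mathbf M^{-1/2}(v_i-v_{i-1})|\big].$$
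In the notation of that lemma, $F(\eta_i)=\Psi_i$. Also $F(0)\le\Psi_{i-1}$, because every $\xi\in E$ satisfies
$$\langle\xi,v_i-v_{i-1}\rangle\le r|\mathbf M^{-1/2}(v_i-v_{i-1})|.$$
It follows that $\mathbb E_{\eta_i}\Psi_i\le\Psi_{i-1}+\rho/(2n)$. Therefore
$$\mathbb E\max_{\mathbf v}\sum_i\eta_iD_i(v_i)\overset{(a)}{\le}3r+\mathbb E\max_{\mathbf v}G_n(\mathbf v)\overset{(b)}{\le}3r+\mathbb E\Psi_n\le3r+\frac\rho2,$$
where (a) uses (6), and (b) uses Jensen's inequality and $\mathbb E\xi=0$. We conclude that
$$\Gamma_n(\mathcal V)\lesssim\mathsf A_1+\frac{\mu_1\log(2n)}n\lesssim\mathsf A_1+\frac{\mu_1}{\sqrt n}.\qquad∎$$

### B.4 Proofs of Corollaries 1 and 2

The class $\mathcal F_{\widehat T}(B)$ is a convex subset of $B\|\widehat T\|\mathcal B$. After rescaling, Lemma C1(ii) with $N=1$ and the estimates above give the upper bound in Corollary 1.

Each distribution in Appendix B.2 is supported on finitely many inputs $x_i$. Let $\mathcal H_{\rm out}=\mathcal H_K$, and let $\mathcal H_0$ be the span of the functions $K(\cdot,x_i)u$, $u\in\mathbb R^m$. Take an orthonormal basis $g_t=\sum_iK(\cdot,x_i)a_{ti}$ of $\mathcal H_0$. Give source task $t$ the data
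$$\big(x_i,\ g_t(x_i)+\lambda a_{ti}\big)_i.$$
The solution of (1) vanishes on $\mathcal H_0^\perp$, and the problem splits into ridge regressions for $h_t=Tg_t$. Their optimality conditions are
$$\lambda h_t=\sum_iK(\cdot,x_i)\big(y_{ti}-h_t(x_i)\big),$$
which $h_t=g_t$ satisfies. Thus $\widehat T$ is the orthogonal projection onto $\mathcal H_0$. This projection preserves the values at every $x_i$, so the lower bound for $\mathcal B$ also holds for $\mathcal F_{\widehat T}(1)$.

For Corollary 2, each class $\mathcal B\circ\phi_0$ is convex, and its values of $\Gamma_n$ and $\Lambda_n$ are at most those of $\mathcal B$. By the reproducing property, every member of $\mathcal F$ is within $\mu_1/\sqrt n$ in supremum norm of the union of these $N$ classes. Apply Lemma C1(ii) to such an approximant of $\widehat f$. The approximation adds at most $5\mu_1/\sqrt n$ to the bound. ∎

## C Internal Lemmas

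**Lemma C1** (Reduction to linear and offset terms). *Let Assumption 1 hold.*

*(i) If $\mathcal F$ is convex and $\Delta\ge4\Gamma_n(\mathcal F)+6\Lambda_n(\mathcal F)$, then*
$$\mathbb E\sup_{f\in\mathcal F}\big[R(f)-3\widehat R(f)\big]\le\Delta-2\inf_{\mathcal F}R.$$
*In particular, $\mathcal E_n(\mathcal F)\le\Delta$.*

*(ii) If $\mathcal F$ is a union of $N$ classes satisfying (i) with the same $\Delta$ and $\rho$, then with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
$$R(f)-\inf_{\mathcal F}R\le3\Big(\widehat R(f)-\inf_{\mathcal F}\widehat R\Big)+\Delta+C\rho\sqrt{\frac{\log(2N/\delta)}n}.$$

*Proof.* (i) Convolution with a narrow Gaussian preserves Assumption 1 and changes the loss uniformly by an arbitrarily small amount. We may thus assume that $\nabla\ell(y,\cdot)$ is $\beta$-Lipschitz for some finite $\beta$.

Fix $t\in(0,1)$ and $f_0\in\mathcal F$ with $R(f_0)\le\inf_{\mathcal F}R+t^2$. For $z=(x,y)$, put $u_z=\nabla\ell(y,f_0(x))$ and
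$$L_f(z)=\langle u_z,f(x)-f_0(x)\rangle,$$
$$D_z(v)=\tfrac12\big[\ell(y,v)-\ell(y,f_0(x))-\langle u_z,v-f_0(x)\rangle\big].$$
Each $D_z$ is admissible. Write $D_f(z)=D_z(f(x))$, and let $P$ and $P_n$ denote population and sample averages. Since $f_0+t(f-f_0)\in\mathcal F$,
$$-t^2\le R(f_0+t(f-f_0))-R(f_0)\le tPL_f+2\beta\rho^2t^2.$$
Hence $PL_f\ge-t(1+2\beta\rho^2)$. We also have the identity
$$R(f)-R(f_0)-3\big(\widehat R(f)-\widehat R(f_0)\big)=2(P-3P_n)D_f+3(P-P_n)L_f-2PL_f.$$

Standard symmetrization gives $\mathbb E\sup_f(P-P_n)L_f\le2\Lambda_n$. For the first term, introduce an independent sample $(z_i')$ and swap each pair $(z_i,z_i')$ with probability $1/2$. The coefficients in $D_f(z_i')-3D_f(z_i)$ become $(1,-3)$ or $(-3,1)$ with equal probability. Splitting the supremum between the two samples gives $\mathbb E\sup_f(P-3P_n)D_f\le2\Gamma_n$.

Now use $\mathbb E\widehat R(f_0)=R(f_0)$ and let $t\to0$. The assertion about $\mathcal E_n$ follows because an empirical minimizer has $\mathbb E\widehat R(\widehat f)\le\inf_{\mathcal F}R$.

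(ii) Choose $f_0\in\mathcal F$ with $R(f_0)\le\inf_{\mathcal F}R+\rho/\sqrt n$. For each component $\mathcal F_a$, part (i) shows that
$$Z_a=\sup_{f\in\mathcal F_a}\big[R(f)-R(f_0)-3(\widehat R(f)-\widehat R(f_0))\big]$$
has mean at most $\Delta+2\rho/\sqrt n$. Changing one example changes $Z_a$ by at most $12\rho/n$. McDiarmid's inequality and a union bound finish the proof. □

**Lemma C2** (Chaining by level sets). *Let $\mathcal A_0,\dots,\mathcal A_J$ be nonempty finite sets of functions with $\log|\mathcal A_j|\lesssim2^j+\log(2n)$. Then*
$$\Gamma_n(\mathcal F)\lesssim\frac{\rho\log(2n)}n+\sup_{f\in\mathcal F}\frac1n\sum_{j=0}^J2^j\operatorname{dist}_\infty(f,\mathcal A_j).$$

*Proof.* Put $\zeta_i=1$ if $\eta_i=1$, and $\zeta_i=-2$ otherwise. Then $\mathbb Ee^{\zeta_i/3}\le1$. Define
$$Z=\max_{j,\ \pi\in\mathcal A_j,\ t\in\mathbb R}\Big(\sum_i\zeta_i\mathbf 1\{D_i(\pi(x_i))>t\}-3\log|\mathcal A_j|\Big)_+.$$
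For each $\pi$, the thresholds select at most $n$ nonempty sets of indices. Thus $\mathbb Ee^{Z/3}\le1+n(J+1)$, and $\mathbb EZ\lesssim\log(2n)$.

Fix $f$. Put $\delta_j=\operatorname{dist}_\infty(f,\mathcal A_j)$, $d_i=D_i(f(x_i))\le2\rho$ and $h_0=\min(\delta_J,\rho)$. For $h_0<h<\rho$, let $j(h)$ be the least $j$ with $\delta_j\le h$, and let $\pi_h$ be a nearest point to $f$ in $\mathcal A_{j(h)}$. The Lipschitz property gives
$$\mathbf 1\{d_i>6h\}\le\mathbf 1\{D_i(\pi_h(x_i))>5h\}\le\mathbf 1\{d_i>4h\}.$$
Let $I_i$ be the integral of the middle indicator over $(h_0,\rho)$. Then $d_i/6-h_0\le I_i\le d_i/4$, so $\eta_id_i\le6(\zeta_iI_i+h_0)$. Summing gives
$$\sum_i\eta_id_i\le6nh_0+6\int_{h_0}^\rho\big(Z+3\log|\mathcal A_{j(h)}|\big)\,dh.$$
If $j(h)=j\ge1$, then $h<\delta_{j-1}$. Therefore $\int_{h_0}^\rho2^{j(h)}dh\le\rho+\sum_{j=1}^J2^j\delta_{j-1}$. Together with $nh_0\le2^{J+1}\delta_J$, this proves the lemma. □

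**Lemma C3** (Vector-valued Sobolev nets). *In the Sobolev regime, let $\alpha=s/d$, $Q\subseteq\{1,\dots,m\}$, and $t_q\ge1$ for $q\in Q$. There is a set $\mathcal A$ with $\log|\mathcal A|\lesssim\sum_Qt_q+\log(2n)$ such that every $f\in\mathcal B$, with $\theta_q=\|f_q\|_{\mathcal H_k}/\mu_q$, satisfies*
$$\operatorname{dist}_\infty(f,\mathcal A)^2\lesssim\sum_{q\in Q}\theta_q^2\mu_q^2t_q^{-2\alpha}+\sum_{q\notin Q}\theta_q^2\mu_q^2+\frac{\mu_1^2}{n^2}.$$

*Proof.* We use the scalar theorem of Birman and Solomjak (1967): for $s>d/2$ and $t\ge1$, the unit ball of $H^s$ restricted to $[0,1]^d$ has a supremum-norm cover of radius $t^{-\alpha}$ with at most $e^{Ct}$ elements.

Approximate the coordinates outside $Q$ by zero, with errors at most $\sqrt\kappa\,\theta_q\mu_q$. If $Q$ is nonempty, put $e_q=\theta_q\mu_qt_q^{-\alpha}$ for $q\in Q$. Let $\epsilon$ be the least positive multiple of $\mu_1/n$ with $\sum_Qe_q^2\le\epsilon^2$. It takes at most $n$ values.

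The positive integers $l_q=1+\lfloor|Q|e_q^2/\epsilon^2\rfloor$ sum to at most $2|Q|$, so they take at most $4^{|Q|}$ joint values. Set $\widetilde e_q=\epsilon\sqrt{l_q/|Q|}\ge e_q$. Then $\|f_q\|_{\mathcal H_k}\le\widetilde e_qt_q^\alpha$. Given $\epsilon$ and $(l_q)$, the scalar theorem approximates $f_q$ within $\widetilde e_q$ by one of $e^{Ct_q}$ functions. Finally, $\sum_Q\widetilde e_q^2\le2\epsilon^2$ and $\epsilon\le(\sum_Qe_q^2)^{1/2}+\mu_1/n$. □

**Lemma C4** (One-sided perturbation inequality). *Let $\xi$ have a density supported on a bounded convex set $E\subset\mathbb R^m$, with log-density $1/4$-Lipschitz on $E$. Suppose that $E$ contains the closed 4-neighbourhood of a measurable set $E'$, and that $\mathbb P(\xi\notin E')\le1/(2n)$. Let $S$ be a nonempty finite subset of $\{|v|\le\rho\}$, let $U:S\to\mathbb R$ be arbitrary, and let $D$ be admissible. Then*
$$F(t)=\mathbb E\max_{v\in S}\big[U(v)+tD(v)+\langle\xi,v\rangle\big]$$
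*satisfies $\tfrac12\big(F(1)+F(-3)\big)\le F(0)+\rho/(2n)$.*

*Proof.* Let $C_t(v)$ be the set of $\xi\in\mathbb R^m$ for which $v$ attains the maximum. For fixed $t$, these sets partition $\mathbb R^m$ up to a null set. Choose a subgradient $g_v\in\partial D(v)$. It has norm at most one, and
$$-D(v)+\langle g_v,v\rangle\ge-D(w)+\langle g_v,w\rangle\qquad\text{for all }w.$$
Adding four times this inequality to those defining $C_1(v)$ shows that
$$C_1(v)+4g_v\subseteq C_{-3}(v).$$
Translation by $4g_v$ maps $E'$ into $E$ and changes the density by a factor of at most $e$. Hence
$$\mathbb P\big(\xi\in C_1(v)\cap E'\big)\le e\,\mathbb P\big(\xi\in C_{-3}(v)\big).$$

Put $H_t=\sum_vD(v)\,\mathbb P(\xi\in C_t(v))$. Since $0\le D\le2\rho$ on $S$, we obtain $H_1\le eH_{-3}+\rho/n$. Evaluating the objective for $t=0$ at the maximizer for a given $t$ yields $F(t)\le F(0)+tH_t$. Therefore
$$F(1)+F(-3)-2F(0)\le H_1-3H_{-3}\le\rho/n,$$
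because $e<3$. □

**Lemma C5** (Independent labels give a bad ERM). *Consider finitely many sites $\omega$, each with a point $x_\omega$, a coordinate projection $P_\omega$, a number $a_\omega>0$ and an integer $b_\omega\ge1$. Assume $\sum_\omega b_\omega\le2n$ and $0<\gamma\le1$. Suppose that $\mathcal F$ contains functions $f_c$, indexed by $c\in\prod_\omega\{0,\dots,2^{b_\omega}-1\}$, such that $|P_\omega f_c(x_\omega)|=a_\omega$ and*
$$|P_\omega(f_c-f_{c'})(x_\omega)|^2\ge2\gamma a_\omega^2\qquad\text{whenever }c_\omega\ne c'_\omega.$$
*Then $\mathcal E_n(\mathcal F)\ge\frac\gamma{16n}\sum_\omega b_\omega a_\omega$.*

*Proof.* With probability $b_\omega/(2n)$, take $X=x_\omega$ and $Y=(\omega,S)$, where $S$ is a uniformly random subset of $\{1,\dots,2^{b_\omega}-1\}$. With the remaining probability, take a label whose loss is identically zero. Define
$$\ell((\omega,S),v)=\max_{c:\,c_\omega\in S}\Big(\frac{\langle P_\omega f_c(x_\omega),v\rangle}{a_\omega}-(1-\gamma)a_\omega\Big)_+,$$
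where an empty maximum is zero. This loss is nonnegative, convex and 1-Lipschitz. The separation condition gives
$$\ell((\omega,S),f_c(x_\omega))=\gamma a_\omega\mathbf 1\{c_\omega\in S\}.$$
In particular, the function with all labels zero has zero risk.

At each site, choose a nonzero label $\widehat c_\omega$ that belongs to none of the sets observed there. If there is no such label, choose zero. Then $f_{\widehat c}$ has zero empirical risk and is an empirical minimizer.

The number of observations at $\omega$ has mean $b_\omega/2$, so it is at most $b_\omega-1$ with probability at least $1/2$. Given this event, a suitable nonzero label exists with probability at least
$$1-\big(1-2^{1-b_\omega}\big)^{2^{b_\omega}-1}\ge1-e^{-1}>\tfrac12.$$
Thus $\mathbb P(\widehat c_\omega\ne0)\ge1/4$. A nonzero label belongs to a fresh set $S$ with probability $1/2$, and so
$$\mathbb ER(f_{\widehat c})\ge\sum_\omega\frac{b_\omega}{2n}\cdot\frac14\cdot\frac{\gamma a_\omega}2.\qquad□$$
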